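# Quadratic-in-the-Horizon Lower Bounds for Inexact Policy Iteration with Krylov Inner Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact policy iteration ends each policy evaluation once the infinity-norm of the residual has dropped by a factor $\alpha$. With GMRES as inner solver, it has been observed to be almost insensitive to the discount factor $\gamma$. We show that, in exact arithmetic, no Krylov solver can make this a worst-case guarantee. For $\alpha\le\gamma/6$ we construct one Markov decision process (MDP) on which every Krylov solver needs at least $\lceil\log_\gamma\alpha\rceil(\lceil\log_\gamma\varepsilon\rceil-1)$ inner iterations before the greedy policy has relative error $\varepsilon$. This is the exact minimax cost over instances with nonnegative initial Bellman residual. For arbitrary fixed $\alpha,\varepsilon\in(0,1)$, the minimax cost has order $(1-\gamma)^{-2}$, whereas plain value iteration needs only $O((1-\gamma)^{-1})$ steps. Unrestarted GMRES is not minimax optimal: on two-action MDPs with $n$ states, its cost per outer iteration can grow like $\frac12\log_{1/\gamma}n$.

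*Keywords:* Dynamic programming; Inexact policy iteration; Krylov methods; GMRES; Lower bounds.

## 1. Introduction

Discounted MDPs become harder to solve as the horizon $H=1/(1-\gamma)$ grows. Value iteration (VI) may need order $H$ steps to halve its error, while policy iteration (PI) solves a large linear system at every step. Gargiani et al. (2022) propose *inexact policy iteration*, where these systems are solved iteratively up to a relative residual $\alpha$. They prove local contraction for $\alpha<(1-\gamma)/(1+\gamma)$. Their GMRES-based instance, iGMRES-PI, outperforms optimistic policy iteration on their benchmark and barely slows down when $\gamma$ increases. Gargiani et al. (2024) add global convergence results and identify MDPs on which other inner solvers improve on VI. It is natural to ask whether a good inner solver makes the total work provably smaller than that of VI.

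The closest lower bounds are those of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) for methods that move in the span of past Bellman residuals. At fixed relative accuracy they are at most linear in $H$. Dereziński et al. (2026) bound the matrix-vector complexity of a single linear system. It is also known that PI may correct only one state of a chain per iteration; see, e.g., Asadi et al. (2026). Inner and outer bounds cannot simply be multiplied, however. The system posed at one iteration depends on all earlier errors of the solver, and the stopping condition is relative to the largest residual entry. On the usual chain the residual sits at a single state, and averaging reduces it by the factor $\alpha$ within about $1/\alpha$ steps, whatever the horizon.

We construct an MDP on which the inner and outer worst cases occur together, at every iteration and for every Krylov solver (Section 3). This gives the exact minimax cost for $\alpha\le\gamma/6$, and its order $H^2$ for every fixed $\alpha<1$ and fixed accuracy (Subsection 3.2). Oversolving, a familiar concern for inexact Newton methods (Eisenstat and Walker, 1996), therefore costs a full factor $H$. The construction hides an improving action behind a succession of better-looking ones, an idea taken from the deceleration lanes of Friedmann (2009) and Fearnley (2010). What we add is an invariant subspace that protects this mechanism from inexact solves, and blocks that present a hardest residual at prescribed iterations.

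For $\alpha\le\gamma/6$, Subsection 3.3 gives a slightly weaker bound for solvers that recycle subspaces and use transposes. Section 4 treats two-action MDPs and GMRES, and Section 5 evaluates the bounds. Section 2 fixes the setting.

## 2. Problem Setting & Background

Consider a finite MDP with $n$ states, stage cost $g$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P^\pi$, stage-cost vector $g^\pi$ and discounted cost $V^\pi$, and $V^*$ is the optimal cost. We write
$$T^\pi V=g^\pi+\gamma P^\pi V,\qquad TV=\min_\pi T^\pi V,\qquad r(V)=V-TV .$$
The infinity-norm is denoted by $\|\cdot\|$. The Neumann series gives
$$\|V-V^\pi\|\le H\,\|V-T^\pi V\|. \tag{1}$$

Given $V$, the *value* of action $a$ at state $s$ is $g(s,a)+\gamma\sum_{s'}p_{ss'}(a)V(s')$, and its *gain* is $V(s)$ minus its value. Greedy actions are those of largest gain, and this gain is $r(V)(s)$. All arithmetic is exact.

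### 2.1 Inexact Policy Iteration

Fix $\alpha\in(0,1)$. At iteration $k$, a *run* extracts a greedy policy $\pi_k$ for $V_k$ and computes $V_{k+1}$ with
$$\|V_{k+1}-T^{\pi_k}V_{k+1}\|\le\alpha_k\|r_k\|,\qquad r_k=r(V_k). \tag{2}$$
The forcing terms $\alpha_k\in[0,\alpha]$ may be chosen adaptively, so any more stringent stopping condition is covered.

Let $d_k$ be the number of inner iterations used to compute $V_{k+1}$. For $\varepsilon\in(0,1)$, call $\pi$ *$\varepsilon$-accurate* if $\|V^\pi-V^*\|\le\varepsilon\|V_0-V^*\|$. The *work* of a run is
$$N_\varepsilon=d_0+\dots+d_{k-1},$$
where $\pi_k$ is its first $\varepsilon$-accurate policy. If none is reached, $N_\varepsilon=\infty$. Throughout,
$$w=\lceil\log_\gamma\alpha\rceil,\qquad K=\lceil\log_\gamma\varepsilon\rceil-1,$$
so that $\gamma^w\le\alpha<\gamma^{w-1}$ and $\gamma^{K+1}\le\varepsilon<\gamma^K$. Our lower bounds are trivial for $K=0$, so the constructions assume $K\ge1$.

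### 2.2 Krylov Inner Solvers

With $P=P^{\pi_k}$, an inner solver is a *Krylov solver* if
$$V_{k+1}\in V_k+\operatorname{span}\{r_k,Pr_k,\dots,P^{d_k-1}r_k\}. \tag{3}$$
Equivalently, there is a polynomial $p(x)=\sum_jp_jx^j$ with
$$V_{k+1}-T^{\pi_k}V_{k+1}=p(P)r_k,\qquad \deg p\le d_k,\qquad p(1/\gamma)=1. \tag{4}$$
Examples are VI, Chebyshev iteration, and full or restarted GMRES (Saad and Schultz, 1986). BiCGStab and polynomial preconditioning are included if $d_k$ counts matrix-vector products. We allow $p$ to be chosen with full knowledge of the MDP.

An instance, meaning an MDP together with $V_0$, is *monotone* if $r(V_0)\ge0$. Let $N^*$ be the infimum, over all methods satisfying (2) and (3), of the supremum of $N_\varepsilon$ over monotone instances with discount factor $\gamma$. The classical monotonicity argument of Puterman and Shin (1978) bounds it from above.

**Lemma 1.** *On a monotone instance, VI as inner solver with $\alpha_k=\alpha$ gives $N_\varepsilon\le wK$. Plain VI finds an $\varepsilon$-accurate policy after at most $K$ steps.*

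*Proof.* Here $p(x)=(\gamma x)^{d_k}$, so $1\le d_k\le w$ unless $V_k=V^*$. If $TV_k\le V_k$, the sequence $(T^{\pi_k})^jV_k$ decreases to $V^{\pi_k}$. Hence
$$V^*\le V^{\pi_k}\le V_{k+1}\le TV_k,\qquad TV_{k+1}\le T^{\pi_k}V_{k+1}\le V_{k+1}.$$
By induction $V^*\le V^{\pi_k}\le T^{k+1}V_0$, so $\pi_K$ is $\varepsilon$-accurate. The same induction applies to plain VI, where $d_k=1$. ∎

## 3. A Worst-Case MDP for All Krylov Solvers

### 3.1 Construction

The MDP consists of a *clock* $c_0,\dots,c_K$ and *blocks* $B_0,\dots,B_K$. At iteration $k$, a Krylov solver cannot tell $c_k,\dots,c_K$ apart, so the clock advances by one state per iteration. Block $B_l$ follows the clock until iteration $l$. It then switches to a path along which the residual is geometric with ratio $\gamma$, and no polynomial of low degree can reduce this residual enough.

Assume $\alpha<\gamma$. For a small $\tau>0$, to be fixed later, set
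$$\delta_j=(1-\gamma)\tau j/K,\qquad \theta_i=\gamma^i\big(1+(1-\gamma)i\big),\qquad \kappa=1+(1-\gamma)(w-1).$$
The costs $\delta_j$ serve only to break ties. With $i^-=\max\{i-1,0\}$, we have for $0\le i<w$
$$\theta_i-\gamma\theta_{i^-}=(1-\gamma)\gamma^i,\qquad \gamma^i\le\theta_i\le\kappa\gamma^i. \tag{5}$$
It follows that $\theta_i$ decreases from $\theta_0=1$. The MDP $\mathcal M$ has the following states and actions.

- The states $z$ and $c_0$ are absorbing, with costs $0$ and $1-\gamma$.
- For $1\le i\le K$, state $c_i$ has the actions *exit $j$*, $0\le j<i$. Exit $j$ costs $\delta_j$ and leads to $c_j$.
- Block $B_l$ has states $u_{l,i}$, $0\le i<w$. Each has the exits $0\le j<l$. Here exit $j$ costs $\theta_i\delta_j$ and leads to $c_j$ with probability $\theta_i$, and to $z$ otherwise.
- State $u_{l,i}$ also has the action *release*, which costs $\gamma^i\delta_l$ and leads to $u_{l,i^-}$.

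The initial guess is $V_0(z)=0$, $V_0(c_i)=1$ and $V_0(u_{l,i})=\theta_i$.

For $0\le k<K$, let $\mu_k$ be the policy that takes exit $\min\{i-1,k\}$ at $c_i$, releases the blocks with $l\le k$, and takes exit $k$ in the blocks with $l>k$.

### 3.2 Theoretical Analysis

We first identify what no Krylov solver can change. Let $\mathcal L_k$ be the subspace of vectors $x$ with
$$x(z)=0,\qquad x(c_i)=x(c_k)\ \ (i\ge k),\qquad x(u_{l,i})=\theta_i\,x(c_k)\ \ (l\ge k).$$
Note that $V_0\in\mathcal L_0$ and $\mathcal L_k\subseteq\mathcal L_{k+1}$.

**Lemma 2.** *Let $k<K$. If $V_k\in\mathcal L_k$, $V_k(c_0)=1$ and $\pi_k=\mu_k$, then (3) implies $V_{k+1}\in\mathcal L_{k+1}$ and $V_{k+1}(c_0)=1$.*

*Proof.* If $x(z)=0$, then $P^{\mu_k}x$ equals $0$ at $z$, $x(c_k)$ at $c_i$ for $i>k$, and $\theta_ix(c_k)$ at $u_{l,i}$ for $l>k$. Thus $\mathcal L_{k+1}$ is invariant under $P^{\mu_k}$. It contains $V_k$ and $g^{\mu_k}$, and hence $r_k$ and its Krylov space. Since $c_0$ is absorbing and $r_k(c_0)=0$, every vector of that space vanishes at $c_0$. ∎

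Next we show that the errors permitted by (2) do not affect the greedy step. Define
$$y_0=0,\qquad y_k=\min\Big\{\alpha,\frac{\alpha\gamma^k}{\gamma-\alpha}\Big\}\ \ (k\ge1),\qquad b_k=\gamma^k-(1-\gamma^k)y_k .$$
The number $y_k$ will bound the evaluation error, and $b_k$ will bound the clock values from below. We need the margins
$$b_k>\kappa y_k+\tau,\qquad \theta_{w-1}b_k>\gamma y_k+\tau\qquad(0\le k<K). \tag{6}$$

**Lemma 3.** *Assume (6). Let $k<K$ and $V\in\mathcal L_k$ with $V(c_0)=1$. Put $e=V-T^{\mu_{k-1}}V$ if $k\ge1$ and $e=0$ if $k=0$, and assume $\|e\|\le(1-\gamma)y_k$. Then $\mu_k$ is the unique greedy policy for $V$, and $\rho=\|r(V)\|$ satisfies*
$$0<\alpha\rho\le(1-\gamma)y_{k+1},\qquad r(V)(u_{k,i})=\gamma^i\rho\quad(0\le i<w).$$
*If $k=0$, then also $r(V)\ge0$.*

*Proof.* Let $v=V(c_k)$ and $q_j=\delta_j+\gamma V(c_j)$. Exit $j$ has value $q_j$ at a clock state and $\theta_iq_j$ at $u_{l,i}$. For $1\le j\le k$ we have $V(c_j)=q_{j-1}+e(c_j)$. Unrolling this recursion gives, for $j\le k$,
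$$\gamma^j-(1-\gamma^j)y_k\le V(c_j)\le\gamma^j+(1-\gamma^j)y_k+H\delta_k .$$
In particular $v\ge b_k$, and $q_j\ge\gamma V(c_j)\ge b_k$ for $j<k$. Define $\rho=v-q_k=(1-\gamma)v-\delta_k$; we verify below that it equals $\|r(V)\|$. Then
$$\kappa y_k<b_k-\tau\le H\rho\le\gamma^k+(1-\gamma^k)y_k. \tag{7}$$
The right-hand side is at most $1$ and at most $\gamma^{k+1}/(\gamma-\alpha)$. Hence $0<\alpha\rho\le(1-\gamma)y_{k+1}$.

*Exits.* For $j>k$ we have $q_j-q_k=\delta_j-\delta_k>0$. For $1\le j\le k$,
$$q_{j-1}-q_j=(1-\gamma)q_{j-1}-\delta_j-\gamma e(c_j), \tag{8}$$
which is at least $(1-\gamma)(b_k-\tau-y_k)>0$. So the unique best exit is exit $k$ where it is available, and the last available exit elsewhere. This settles the clock states.

*Blocks with $l\ge k$.* By (5), release has gain $\gamma^i((1-\gamma)v-\delta_l)$ at $u_{l,i}$. If $l>k$, this is less than $\gamma^i\rho\le\theta_i\rho$, and $\theta_i\rho$ is the gain of exit $k$. If $l=k$, it equals $\gamma^i\rho$. Block $B_0$ has no exits, and for $k\ge1$ the best exit in $B_k$ has gain
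$$\theta_i(v-q_{k-1})=\theta_ie(c_k)\le\gamma^i\kappa(1-\gamma)y_k<\gamma^i\rho,$$
by (5) and (7).

*Blocks with $l<k$.* Under $\mu_{k-1}$ such a block is closed and has stage costs in $[0,(1-\gamma)\tau]$. By (1), $V\le\tau+y_k$ on it. Release therefore has value at most $\tau+\gamma y_k$, while every exit has value at least $\theta_{w-1}b_k$. By (6), release is strictly better.

Thus $\mu_k$ is the unique greedy policy. The residual equals $\rho$ at $c_i$ for $i>k$, $\theta_i\rho$ at $u_{l,i}$ for $l>k$, and $\gamma^i\rho$ at $u_{k,i}$. At all other states it equals $e$. Since $\|e\|<\rho$ by (7), the remaining claims follow. ∎

**Lemma 4.** *For each $\alpha\in(0,1)$ there are $\gamma_0(\alpha)\in(\alpha,1)$ and $\varepsilon_0(\alpha)\in(0,1)$ such that (6) holds for all sufficiently small $\tau>0$ in each of the following cases:*

*(i) $\alpha\le\gamma/6$;*

*(ii) $\gamma\ge\gamma_0(\alpha)$ and $\varepsilon\ge\varepsilon_0(\alpha)$.*

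*Proof.* It suffices to prove the strict inequalities for $\tau=0$ and $1\le k<K$. Note that $\theta_{w-1}=\gamma^{w-1}\kappa>\alpha\kappa$.

(i) Let $\beta=\alpha/\gamma\le1/6$. Since $y_k\le\gamma^k\beta/(1-\beta)$, we have $b_k/y_k\ge(1-2\beta)/\beta$. From $\gamma^{w-2}>\beta$ we get $(1-\gamma)(w-2)<\ln(1/\beta)$, and so $\kappa<2+\ln(1/\beta)$. The first inequality follows from
$$\beta(\kappa+2)<\beta\big(4+\ln(1/\beta)\big)\le(4+\ln6)/6<1 .$$
Bernoulli's inequality gives $\kappa\ge2-\gamma^{w-1}\ge2-\beta\ge11/6$. The second inequality follows from $\theta_{w-1}b_k/y_k>\gamma\kappa(1-2\beta)>\gamma$.

(ii) Let $\lambda=1+\ln(1/\alpha)$, so that $1<\lambda<1/\alpha$. Choose $\varepsilon_0<1$ such that $b=\varepsilon_0-(1-\varepsilon_0)\alpha$ exceeds both $\lambda\alpha$ and $1/\lambda$. As $\gamma\to1$ we have $\kappa\to\lambda$, so $b>\kappa\alpha$ and $\kappa b>1$ for all $\gamma$ beyond some $\gamma_0$. If $\varepsilon\ge\varepsilon_0$ and $k<K$, then $b_k\ge b$ and $y_k\le\alpha$. Both inequalities follow. ∎

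**Theorem 5 (minimax work).** *In either case of Lemma 4 there is a monotone instance on which every run with a Krylov inner solver has $N_\varepsilon\ge wK$. Consequently,*
$$N^*=\lceil\log_\gamma\alpha\rceil\,\big(\lceil\log_\gamma\varepsilon\rceil-1\big).$$
*For arbitrary fixed $\alpha,\varepsilon\in(0,1)$, we have $N^*=\Theta(H^2)$ as $\gamma\to1$.*

*Proof.* Take $\mathcal M$ with $\tau$ so small that (6) holds and $\gamma^K-\tau>\varepsilon$. The vector $V_0$ satisfies the hypotheses of Lemma 3, so the instance is monotone. If $V_k$ satisfies them, then $\pi_k=\mu_k$, and Lemma 2 and (2) show that $V_{k+1}$ satisfies them at index $k+1$. Hence Lemma 3 applies at every iteration $k<K$ that the run reaches.

Suppose $d_k\le w-1$ at such an iteration. Under $\mu_k$, the state $u_{k,w-1}$ reaches $u_{k,w-1-j}$ after $j\le w-1$ steps. By (4), the new evaluation residual at this state is
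$$\sum_{j=0}^{d_k}p_j\gamma^{w-1-j}\rho=\gamma^{w-1}p(1/\gamma)\,\rho=\gamma^{w-1}\rho>\alpha\|r_k\| .$$
This violates (2), so $d_k\ge w$.

Since $0\le V^*\le V_0\le1$, we have $\|V_0-V^*\|\le1$. For $k<K$ we have $V^{\mu_k}(u_{K,0})\ge\gamma^{k+1}\ge\gamma^K$, while releasing shows $V^*(u_{K,0})\le\tau$. Thus none of $\pi_0,\dots,\pi_{K-1}$ is $\varepsilon$-accurate, and $N_\varepsilon\ge wK$. Lemma 1 gives $N^*=wK$.

For the last claim, Lemma 1 gives the upper bound. Since $N_\varepsilon$ is nonincreasing in $\varepsilon$, the lower bound follows from case (ii) at accuracy $\max\{\varepsilon,\varepsilon_0(\alpha)\}$. ∎

For $\gamma\ge0.78$, case (i) contains the whole range $\alpha<(1-\gamma)/(1+\gamma)$ of the local contraction theorem of Gargiani et al. (2022). Measuring the error of $V_k$ instead of $\pi_k$ changes little: in case (i), $V_k(u_{K,0})\ge b_k$ gives $\|V_k-V^*\|\ge\frac45\gamma^k-\tau$ for $k<K$.

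The MDP has $O(wK)$ states and up to $K+1$ actions per state. Adding isolated zero-cost absorbing states with $V_0=0$ does not affect the runs. With enough of them, a greedy step and a sparse product on full-length vectors both cost $\Theta(n)$ operations. The factor $w$ lost against plain VI is then also lost in running time.

### 3.3 Recycling, Deflation and Transposes

One might hope to avoid the bound by reusing earlier Krylov spaces (Parks et al., 2006) or by deflating the constant vector $\mathbf 1$. Call a solver *augmented* if it maintains a subspace $\mathcal U$, initially $\operatorname{span}\{\mathbf 1,V_0\}$, that is never reset. At iteration $k$, the vectors $g^{\pi_k}$ and $r_k$ are added for free. Each inner iteration adds $P^{\pi_k}x$ or $(P^{\pi_k})^\top x$ for some $x\in\mathcal U$. The output is any $V_{k+1}\in\mathcal U$ satisfying (2).

**Theorem 6 (augmented solvers).** *If $\alpha\le\gamma/6$, there is a monotone instance with deterministic transitions on which every run with an augmented solver has $N_\varepsilon\ge K\lfloor\log_\gamma(5\alpha)\rfloor$.*

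*Proof.* Let $d=\lfloor\log_\gamma(5\alpha)\rfloor\ge1$ and $0<\tau<\min\{\gamma^K/10,\gamma^K-\varepsilon\}$. Keep the clock of $\mathcal M$, delete $z$, and set $V_0=\mathbf 1$. Block $B_l$ now has states $u^\sigma_{l,i}$ with $\sigma=\pm1$ and $0\le i\le2d$. Its exits $j<l$ cost $\delta_j$ and lead to $c_j$. Release leads to $u^\sigma_{l,i^-}$ and costs
$$\delta_l+\tfrac14(1-\gamma)\gamma^l(1-\sigma\gamma^i).$$
Define $\mu_k$ as before, and let $C_k=\{c_k,\dots,c_K\}\cup B_k\cup\dots\cup B_K$.

We prove by induction that, before iteration $k<K$, every vector of $\mathcal U$ is constant on $C_k$ and $\|e\|\le(1-\gamma)y$, where $y=\gamma^k/5$. Here $e,v,q_j,\rho$ are defined from $V_k$ as in the proof of Lemma 3. The case $k=0$ is clear.

*Greedy step.* By (1), $\gamma^j-y\le V_k(c_j)\le\gamma^j+y+H\delta_k$ for $j\le k$. Hence
$$\tfrac45\gamma^k-\tau\le H\rho\le\tfrac65\gamma^k,\qquad q_j\ge\gamma^{j+1}-y\quad(j<k).$$
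The expression in (8) is at least $(1-\gamma)(\frac35\gamma^k-\tau)>0$, so the exits are ordered as before. We compare them with release in $B_l$.

- If $l>k$, release has gain below $\rho$, the gain of exit $k$.
- If $l=k$, its gain lies in $[\rho-\frac12(1-\gamma)\gamma^k,\rho]$. This exceeds $(1-\gamma)y$, which bounds the gain $e(c_k)$ of the best exit, if there is one.
- If $l<k$, its value is at most $\tau+\gamma^l/2+y$ by (1). Every exit has value at least $\gamma^l-y$, which is larger.

So $\pi_k=\mu_k$, $\|r_k\|=\rho$, and $r_0\ge0$. Moreover $\alpha\rho\le(1-\gamma)\gamma^{k+1}/5$, which is the next bound on $e$.

Under $\mu_k$, all states of $C_{k+1}$ have the same cost and successor, and none has a predecessor. Hence $g^{\mu_k}$, $r_k$ and all products with $P^{\mu_k}$ or its transpose are constant on $C_{k+1}$. This closes the induction.

*Inner iterations.* After $t$ products in iteration $k$, each $x\in\mathcal U$ admits numbers $a,a'$ with
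$$x(u^\sigma_{k,i})=a+\sigma a'\gamma^i\qquad(\sigma=\pm1,\ t\le i\le2d-t).$$
For $t=0$ this holds for the old vectors, for $g^{\mu_k}$ and for $r_k$. A product shifts $i$ by one in the interior of each path, and so preserves the form on the smaller range.

If $t\le d-1$, the range contains $d-1$ and $d$. Then $(I-\gamma P^{\mu_k})V_{k+1}$ takes the same value at the two states $u^{\pm1}_{k,d}$. Their stage costs differ by $\frac12(1-\gamma)\gamma^{k+d}$, so one of their evaluation residuals has modulus at least
$$\tfrac14(1-\gamma)\gamma^{k+d}\ge\tfrac54\alpha(1-\gamma)\gamma^k>\alpha\rho .$$
Thus $d_k\ge d$. As in Theorem 5, the state $u^{+1}_{K,0}$ shows that no $\mu_k$ with $k<K$ is $\varepsilon$-accurate. ∎

## 4. Two-Action MDPs & GMRES

GMRES minimizes the Euclidean norm of the residual, whereas (2) tests the infinity-norm. For general matrices, clustered eigenvalues do not prevent GMRES from stalling (Greenbaum et al., 1996). We now produce a stall at each of the first $K$ iterations of iGMRES-PI by attaching trees to the usual chain.

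Let $z$ be absorbing with cost $0$, and let $c_0$ move to $z$ at cost $-1$. For $1\le k\le K$, state $c_k$ can *wait* in place at cost $0$, or *go* to $c_{k-1}$ at cost $(1-\gamma)\tau$. Each $c_k$ with $k<K$ is the root of a tree with layers $L_{k,0}=\{c_k\},L_{k,1},\dots,L_{k,d}$ of sizes $n_0=1,n_1,\dots,n_d$. For $j\ge1$, every state of $L_{k,j}$ moves at zero cost to a state of $L_{k,j-1}$. Let $V_0=0$.

Put $a_k=(1+\tau)\gamma^k-\tau$, with $\tau>0$ so small that $a_K>\varepsilon$ and $a_k>\frac23\gamma^k$ for $k\le K$. Let $\nu_k$ be the policy that goes at $c_1,\dots,c_k$ and waits at the later states. Then $V^{\nu_k}$ equals $-\gamma^ja_l$ at depth $j$ of the tree rooted at $c_l$ for $l\le k$, and vanishes elsewhere.

The policy $\nu_K$ is greedy for its own cost and hence optimal. So $\|V_0-V^*\|=1$, and no $\nu_k$ with $k<K$ is $\varepsilon$-accurate. Also $\pi_0=\nu_0$, and $r_0$ is the indicator of $c_0$, so the instance is monotone.

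**Theorem 7 (GMRES).** *Let $\gamma,\alpha,\varepsilon\in(0,1)$ with $K\ge1$, and let $n\ge2+KH^2/(1-\alpha)$. There is a monotone deterministic instance with $n$ states and at most two actions per state on which unrestarted iGMRES-PI has*
$$N_\varepsilon>\frac K2\,\log_{1/\gamma}\frac{(1-\alpha)(n-2)}{KH^2}.$$

*Proof.* Let $d\ge0$ be the largest integer with $2+KH^2\gamma^{-2d}/(1-\alpha)\le n$, and set
$$n_j=\Big\lceil\frac{\alpha H}{1-\alpha}\,\gamma^{-d-j}\Big\rceil\qquad(1\le j\le d).$$
Since $1+d\le H\gamma^{-d}$, each tree has at most
$$1+d+\frac{\alpha H^2\gamma^{-2d}}{1-\alpha}\le \frac{H^2\gamma^{-2d}}{1-\alpha}$$
states. We pad the MDP to $n$ states with zero-cost absorbing states.

Suppose $k=0$, or $1\le k<K$ and $V_k=V^{\nu_{k-1}}$. At $c_l$ with $1\le l\le k$, going has value $-a_l$ and waiting has value at least $-\gamma a_l$. For $l>k$, going has positive value and waiting has value $0$. Hence $\pi_k=\nu_k$, and with $P=P^{\nu_k}$,
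$$P^jr_k=a_k\mathbf 1_{L_{k,j}}\quad(0\le j\le d),\qquad P^{d+1}r_k=0 .$$

At step $t\le d$, GMRES therefore minimizes $\sum_{j\le t}n_jp_j^2$ subject to $\sum_{j\le t}p_j\gamma^{-j}=1$. The minimizer is $p_j=\gamma^{-j}/(n_jS_t)$, where
$$S_t=\sum_{j=0}^t\frac{\gamma^{-2j}}{n_j}\le1+\frac{1-\alpha}{\alpha H}\sum_{j=1}^d\gamma^{d-j}<\frac1\alpha .$$
The residual at $c_k$ is $a_k/S_t>\alpha\|r_k\|$, so (2) fails.

At step $d+1$, the polynomial $(\gamma x)^{d+1}$ annihilates $r_k$, so $V_{k+1}=V^{\nu_k}$. By induction $N_\varepsilon\ge K(d+1)$, and the maximality of $d$ gives the claim. ∎

The coefficient of $\log n$ per outer iteration is sharp. After $t$ steps, the GMRES residual has Euclidean norm at most $\|(\gamma P)^tr_k\|_2\le\sqrt n\,\gamma^t\|r_k\|$. Hence $d_k\le\lceil\log_{1/\gamma}(\sqrt n/\alpha)\rceil$ when $\alpha_k=\alpha$. The bound in Lemma 1 does not depend on $n$, so GMRES can be worse than VI as an inner solver by an arbitrarily large factor.

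For small $\alpha$, the same family defeats a wider class of solvers. Call a solver *local* if $V_{k+1}-V_k$ vanishes at all states at distance at least $d_k$ from the support of $r_k$, in the undirected graph of $P^{\pi_k}$. This includes Krylov solvers with arbitrary diagonal preconditioners.

**Proposition 8.** *Let $\gamma\ge1/2$ and $\alpha\le(1-\gamma)/4$. There is a monotone deterministic instance with at most two actions per state on which every run with a local solver has $N_\varepsilon\ge K\log_\gamma(2\alpha H)$.*

*Proof.* Take $n_j=1$ and $d=\lfloor\log_\gamma(2\alpha H)\rfloor$. We claim that, for $k<K$, the iterate $V_k$ vanishes on the trees rooted at $c_k,\dots,c_K$, that $\pi_k=\nu_k$, and that $\|r_k\|\le\frac43\gamma^k$. This holds for $k=0$.

Assume it for $k-1$. Under $\nu_{k-1}$, the trees rooted at $c_k,\dots,c_K$ are separate components with zero residual, so $V_k$ vanishes on them. With $e=V_k-T^{\nu_{k-1}}V_k$ and $y=\gamma^{k-1}/3$, (2) and (1) give $\|e\|\le(1-\gamma)y$ and $\|V_k-V^{\nu_{k-1}}\|\le y$.

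At $c_l$ with $1\le l<k$, the value of waiting exceeds that of going by
$$e(c_l)-(1-\gamma)V_k(c_l)\ge(1-\gamma)(a_l-2y)>0.$$
At $c_k$, going has value at most $-a_k+\gamma y<0$, and the later states wait. Thus $\pi_k=\nu_k$. The residual lies in $(0,a_k+\gamma y]$ at $c_k$ and equals $e$ elsewhere, which proves the claim.

If $d_k\le d$, locality leaves $V_{k+1}=0$ on $L_{k,d}$, where $V^{\nu_k}=-\gamma^da_k$. Then (1) and (2) give $\frac23\gamma^{k+d}<\frac43\alpha H\gamma^k$, contradicting $\gamma^d\ge2\alpha H$. Hence $d_k\ge d+1$ for all $k<K$. ∎

## 5. Numerical Evaluation of the Bounds

The table evaluates Theorem 5 for $\varepsilon=10^{-6}$ at the two discount factors used by Gargiani et al. (2022). The value $\alpha=10^{-4}$ is the default in the solver madupite (Gargiani et al., 2025). The entries come from the formula, not from simulations.

| $\gamma$ | Steps of plain VI, $K$ | $N^*$ for $\alpha=10^{-1}$ | $N^*$ for $\alpha=10^{-4}$ |
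|---|---|---|---|
| 0.95 | 269 | 12,105 | 48,420 |
| 0.99 | 1,374 | 316,020 | 1,259,958 |

These worst-case counts do not contradict the reported speedups. They show that any proof of such speedups must use structure of the MDP beyond the disc that contains the eigenvalues of every $I-\gamma P^\pi$.

## 6. Conclusions & Future Work

For a fixed forcing bound and a fixed accuracy, the relative residual condition forces worst-case work of order $H^2$ on every Krylov inner solver. For $\alpha\le\gamma/6$ we determined the minimax work on monotone instances exactly. VI as inner solver attains it, while unrestarted GMRES can lose a further factor that grows logarithmically with the number of states.

The exact value of $N^*$ remains open for $\alpha>\gamma/6$ and small $\varepsilon$. We also do not know whether the quadratic bound holds for all Krylov solvers when both $\alpha$ and the number of actions are fixed. Our results do not cover nonlocal preconditioners, such as incomplete factorizations, or methods that leave the inner loop before (2) holds. These are natural places to look for better worst-case guarantees.
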